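# THE PALAIS–SMALE CONDITION BELOW THE MINIMAX DIMENSION, WITH APPLICATIONS TO QUASILINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a $k$-dimensional minimax value can fail to be critical only if there is an unbounded Cerami sequence of bounded energy whose approximate Morse index is at most $k-1$. This is proved for $C^2$ functionals on a separable Hilbert space whose gradient is a compact perturbation of the identity, when the linking set meets each sublevel set in a bounded set. The number $k-1$ is sharp. We also prove a Banach space counterpart for $k=1$ and apply it to the Dirichlet problem for $-\operatorname{div}DG(\nabla u)=f(u)$ on a bounded Lipschitz domain. Here $G$ is a strictly convex, possibly anisotropic integrand of $p$-Laplacian type, $1<p<\infty$, and $f$ is continuous and subcritical with $f(0)\ge0$. If the energy has a local minimizer which is not global, then there is a second nonnegative solution. Neither the Ambrosetti–Rabinowitz condition nor any substitute for it is needed.

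*Mathematics Subject Classification.* 58E05, 35J92, 35J20, 35B45.
*Key words and phrases.* Ekeland's principle; Palais–Smale condition; Morse index; stable solution; $p$-Laplacian.

## 1. Introduction

Let $X$ be a Banach space and $\Phi\in C^1(X,\mathbb R)$. At a finite infimum or a minimax value $c$ of $\Phi$, Ekeland's principle [10] produces a sequence with $\Phi(u_n)\to c$ and $\Phi'(u_n)\to0$. In subcritical problems such a sequence has a convergent subsequence as soon as it is bounded, so the difficulty is that it may escape to infinity. This obstruction is real. The polynomial

$$\varphi(x,y)=x^2(1+y)^3+y^2 \tag{1.1}$$

has a strict local minimum at the origin, takes negative values, and has no other critical point (compare [3]).

One remedy is to shrink the class of sequences that have to be controlled. Cerami [6], Zhong [25], and El Amrouss and Tsouli [11] ask for compactness only when $\alpha(\|u_n\|)\Phi'(u_n)\to0$ for a weight $\alpha$. The paper [11] treats functionals bounded below, using a form of Ekeland's principle whose iterates move away from the origin. One may also use second-order information, since a $k$-dimensional minimax gives points of Morse index at most $k$ [15, 12, 2]. Alternatives involving points where the gradient is radial appear in [19, 9]. Finally, the monotonicity trick [22, 13] gives bounded sequences for almost every value of a parameter.

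We prove that escape to infinity costs one unit of Morse index. Let $\Phi$ be $C^2$ on a separable Hilbert space, with gradient a compact perturbation of the identity, and let the linking set meet sublevel sets in bounded sets. Theorem 2.2 says that the weighted condition is then needed only for sequences of index at most $k-1$, at the levels between that of the boundary data and $c$. For the mountain pass, only almost *stable* points remain to be examined. Theorem 2.4 is a counterpart for $C^1$ functionals on Banach spaces whose bounded Palais–Smale sequences are precompact. Its perturbations push outward, as suggested by [11].

In Section 3 we apply this to the $p$-Laplacian and to anisotropic operators of the same type, on any bounded Lipschitz domain. For a continuous subcritical nonlinearity $f(u)$ with $f(0)\ge0$, we prove that a local minimizer which is not global always forces a second nonnegative solution (Theorem 3.1).

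The classical result for $p=2$ assumes $0<\mu F(s)\le sf(s)$ for large $s$, where $\mu>2$ and $F'=f$ [1]. De Figueiredo, Lions and Nussbaum [8] use instead other conditions on $f$ or on the shape of the domain; see also [17]. Later variational results hold for almost every parameter, or assume conditions such as monotonicity of $f(s)/s^{p-1}$ or of $sf(s)-pF(s)$; see [13, 18, 16]. We know of no published result that removes all such conditions for degenerate operators or on Lipschitz domains.

The application rests on an estimate for almost stable solutions. Its interior part adapts arguments of Sternberg and Zumbrun [21] and of Cabré, Figalli, Ros-Oton and Serra [4], which were extended to the $p$-Laplacian in [5]. The boundary estimates of [4] require a $C^3$ domain and a nondecreasing $f$. We replace them by a Rellich-type inequality combined with Moser's logarithmic test function.

## 2. Variants of the minimax principle

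We write $\Phi^d=\{\Phi\le d\}$. We say that $\Phi\in C^1(X)$ satisfies **(B)** if every bounded sequence along which $\Phi$ is bounded and $\Phi'\to0$ has a convergent subsequence.

Suppose (B) holds and $c$ is not a critical value. By [24, Lemma 2.3], for each $R>0$ and all small $\varepsilon>0$ there is a continuous $\eta:[0,1]\times X\to X$ with $\eta(0,\cdot)=\mathrm{id}$ and

$$\begin{gathered}\|\eta(t,u)-u\|\le1,\qquad \eta(t,u)=u\ \text{ if }\Phi(u)<c-2\varepsilon,\\ \Phi(\eta(1,u))\le c-\varepsilon\ \text{ if }\|u\|\le R\text{ and }\Phi(u)\le c+\varepsilon.\end{gathered}\tag{2.1}$$

Let first $H$ be a separable Hilbert space and $\Phi\in C^2(H)$. Assume that $\nabla\Phi=I-\mathcal K$, where $\mathcal K$ maps bounded sets to precompact sets. Then (B) holds, and each $\Phi''(u)$ is a compact perturbation of $I$. Put

$$\mu_j(u)=\inf_{\dim V=j}\ \max_{v\in V,\ \|v\|=1}\Phi''(u)(v,v).$$

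The Morse index of $\Phi''(u)$ is at most $j$ exactly when $\mu_{j+1}(u)\ge0$.

**Definition 2.1.** A *weight* is a continuous nondecreasing function $\alpha$ on $[0,\infty)$ with $\alpha(s)\ge1+s$ and $\int_1^\infty ds/\alpha(s)=\infty$. The functional $\Phi$ satisfies $(C^{\alpha,j}_{b,c})$ if there is no sequence with $\|u_n\|\to\infty$ such that

$$b\le\Phi(u_n)\le c+o(1),\qquad \alpha(\|u_n\|)\,\Phi'(u_n)\to0,\qquad \|u_n\|\,\alpha(\|u_n\|)\min\{\mu_{j+1}(u_n),0\}\to0 .$$

Examples of weights are $1+s$ and $(1+s)\log(e+s)$. If the condition of [11] holds at every level in $[b,c]$, then $(C^{\alpha,j}_{b,c})$ holds for every $j$.

Fix a closed set $\Sigma\subset H$ and a number $b$ such that

$$b<\inf_\Sigma\Phi,\qquad \Sigma\cap\Phi^d\ \text{ is bounded for every }d. \tag{2.2}$$

Let $k\ge1$ and $0\ne\omega\in H_k(H,H\setminus\Sigma)$, in singular homology over a field. Let $\Gamma$ be the set of $k$-chains $z$ that represent $\omega$ and have $\partial z$ supported in $\{\Phi<b\}$. Assume $\Gamma\neq\emptyset$, and put

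$$c=\inf_{z\in\Gamma}\ \max_{\operatorname{supp}z}\Phi .$$

Every $z\in\Gamma$ meets $\Sigma$, so $c\ge\inf_\Sigma\Phi>b$. This setting includes the mountain pass, where $\Sigma$ is a sphere, and linking with a sphere in a subspace of codimension $k-1$. It also includes the saddle geometry, where $\Sigma$ is a subspace of codimension $k$ on which $\Phi$ is coercive.

**Theorem 2.2.** *Under these assumptions, if $\Phi$ satisfies $(C^{\alpha,k-1}_{b,c})$ for some weight $\alpha$, then $c$ is a critical value.*

We shall cut a chain along a large sphere and push the cut down. The cut has dimension $k-1$, and the next lemma identifies the only obstruction.

**Lemma 2.3.** *Let $U=\{r_1<\|u\|<r_2\}$ with $r_1>0$. Let $\theta(u)=\theta_0(\|u\|)$ be smooth, with $0\le\theta\le1$ and $\{\theta>0\}=U$. Let $D>0$ satisfy $D|\theta_0'(r)|\le r/2$ for all $r$. Assume that*

(∗) *for no $s\in[0,D]$ does $\Phi-s\theta$ have a critical point in $\overline U$ at level $b$ with Morse index at most $k-1$.*

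*Let $b<d\le b+D$, and let $y$ be a $(k-1)$-chain in $\{\theta=1\}\cap\{\Phi<d\}$ with $\partial y$ in $\{\Phi<b\}$. Then there is a $k$-chain $w$ in $U\cap\{\Phi<d\}$ such that $y-\partial w$ lies in $\{\Phi<b\}$.*

*Proof.* For $|s|\le 3D/2$ we have $\nabla\Phi(u)-s\nabla\theta(u)=\lambda u-\mathcal K(u)$ with a scalar $\lambda\in[1/4,7/4]$. So any sequence $(s_n,u_n)$ with $|s_n|\le3D/2$ and $u_n\in\overline U$, along which this vector converges, has a convergent subsequence. By (∗) there is therefore $\varepsilon\in(0,D/2)$ with the following property. If

$$u\in\overline U,\quad -\varepsilon\le s\le D+\varepsilon,\quad |\Phi(u)-s\theta(u)-b|\le\varepsilon,\quad\|\Phi'(u)-s\theta'(u)\|\le\varepsilon, \tag{2.3}$$

then $\Phi''(u)-s\theta''(u)\le-\varepsilon I$ on some $k$-dimensional subspace.

Choose $b_0\in(b-\varepsilon/2,b)$ and $d_0\in(b,d)$ with $\Phi<b_0$ on $\partial y$ and $\Phi<d_0$ on $y$. By the Sard–Smale theorem [20], $\nabla\Phi$ has arbitrarily small regular values $v$. The functional $\Phi_v=\Phi-\langle v,\cdot\rangle$ has finitely many critical points in $\overline U$. Take $b'$ close to $b_0$ and different from their levels. On $U$ put

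$$\Psi_0=\frac{\Phi_v-b'}{\theta},\qquad \Psi=\Psi_0-\langle v',\cdot\rangle ,$$

where $v'$ is small. Then

$$\theta\Psi'=\Phi_v'-\Psi_0\theta'-\theta v',\qquad \theta\Psi''=\Phi''-\Psi_0\theta''-\theta'\otimes\Psi_0'-\Psi_0'\otimes\theta'. \tag{2.4}$$

On the open set $O=\{-\varepsilon<\Psi_0<D+\varepsilon\}$, the map $\nabla\Psi_0$ is $C^1$ and Fredholm of index zero. We take $v'$ to be one of its regular values.

Give $U$ the metric $\theta^{-2}\langle\cdot,\cdot\rangle$. It is complete, because $\theta$ is Lipschitz and vanishes on $\partial U$. In this metric the norm of $d\Psi$ is $\theta\|\Psi'\|$. By (2.4), a Palais–Smale sequence of $\Psi$ in $O$ has a subsequence converging in $\overline U$. A limit on $\partial U$ would satisfy $\theta=0$ and $\theta'=0$, hence $\Phi_v=b'$ and $\Phi_v'=0$, which was excluded. So the limit lies in $U$.

At a critical point of $\Psi$ in $O$ we have $\Psi_0'=v'$, and (2.3) holds with $s=\Psi_0(u)$. By (2.4), its Morse index is at least $k$. These critical points are nondegenerate, so we can choose regular values $s_0$ near $0$ and $s_1$ near $d_0-b_0$, with $\Psi^{-1}[s_0,s_1]\subset O$. The Morse inequalities [7, Chapter I, §4] give

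$$H_{k-1}(\Psi^{s_1},\Psi^{s_0})=0.$$

If all the perturbations are small enough, then $y$ lies in $\Psi^{s_1}$ and $\partial y$ lies in $\Psi^{s_0}$. Since $\Phi=b'+\theta\Psi_0+\langle v,\cdot\rangle$, we also have $\Psi^{s_1}\subset\{\Phi<d\}$ and $\Psi^{s_0}\subset\{\Phi<b\}$. The lemma follows. □

*Proof of Theorem 2.2.* Suppose that $c$ is not critical. Let $\chi$ be a smooth probability density supported in $(1,2)$, and put

$$\beta(r)=\int\frac{\chi(t)}{\alpha(tr)}\,dt,\qquad\rho(r)=\int_1^r\beta .$$

Then $\beta$ is smooth on $(0,\infty)$, and

$$\frac1{\alpha(2r)}\le\beta(r)\le\frac1{\alpha(r)}\le\frac1r,\qquad|\beta'(r)|\le\frac{C}{r\alpha(r)}.$$

In particular $\rho(r)\to\infty$ as $r\to\infty$. Fix a smooth $h:\mathbb R\to[0,1]$, positive exactly on $(1,5)$ and equal to $1$ on $[2,4]$. For large $n$ put $\theta(u)=h(\rho(\|u\|)/n)$ and $D=c-b+1/n$. The corresponding annulus $U$ has $r_1\ge e^n$, and

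$$\|\theta'(u)\|\le\frac{C}{n\,\alpha(\|u\|)},\qquad\|\theta''(u)\|\le\frac{C}{n\|u\|\,\alpha(\|u\|)}. \tag{2.5}$$

For large $n$ we thus have $D|\theta_0'(r)|\le r/2$, and by (2.2) also $\Sigma\cap\Phi^{c+1}\subset\{\|u\|<r_1\}$.

We claim that (∗) fails. Assume that it holds. Take $\eta$ as in (2.1), with $R=r_2$, $\varepsilon\le1/n$ and $c-2\varepsilon>b$. Choose $z\in\Gamma$ lying in $\{\Phi<c+\varepsilon\}$. After subdivision, $z=z_1+z_2$, where $\rho(\|u\|)<4n$ on $z_1$ and $\rho(\|u\|)>2n$ on $z_2$.

Let $y$ be the part of $\partial z_1$ formed by the simplices not contained in $\{\Phi<b\}$. These simplices cancel against simplices of $\partial z_2$, so $y$ lies in $\{\theta=1\}$. Moreover $\partial y=-\partial(\partial z_1-y)$ lies in $\{\Phi<b\}$. Take $w$ from Lemma 2.3 with $d=c+\varepsilon$, and put $z'=z_1-w$.

The boundary of $z'$ lies in $\{\Phi<b\}$, and $z-z'=z_2+w$ misses $\Sigma$. Hence $z'\in\Gamma$. Since $z'$ lies in $\{\|u\|\le r_2\}\cap\Phi^{c+\varepsilon}$, its image under $\eta(1,\cdot)$ is an element of $\Gamma$ lying in $\Phi^{c-\varepsilon}$. This contradicts the definition of $c$ and proves the claim.

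So for each large $n$ there are $s_n\in[0,D]$ and $u_n\in\overline U$ with

$$\Phi(u_n)=b+s_n\theta(u_n),\qquad\Phi'(u_n)=s_n\theta'(u_n),\qquad\mu_k(u_n)\ge-D\|\theta''(u_n)\| .$$

By (2.5), this sequence violates $(C^{\alpha,k-1}_{b,c})$. □

**Example.** The number $k-1$ cannot be lowered. On $\mathbb R^2\times\mathbb R^{k-1}$ let $\Phi(x,y,\zeta)=\varphi(x,y)-|\zeta|^2$, with $\varphi$ as in (1.1). Take $\Sigma=\{x^2+y^2=1/4,\ \zeta=0\}$ and $0<b<\min_\Sigma\Phi$. Consider the product of the segment from $(0,0)$ to $(3,-2)$ with a large ball of $\mathbb R^{k-1}$. It crosses $\Sigma$ once, transversally, and $\Phi\le0$ on its boundary. The resulting value $c>0$ is not critical. Yet for $k\ge2$ we have $\mu_{k-1}\le-2$ everywhere, so $(C^{\alpha,k-2}_{b,c})$ holds for every weight.

For $k=1$ there is a version which needs neither a Hilbert structure nor second derivatives.

**Theorem 2.4.** *Let $X$ be a Banach space and let $\Phi\in C^1(X)$ satisfy* (B). *Assume that, for some $u_0$ and $\rho>0$,*

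$$\inf_X\Phi<\Phi(u_0)=\inf_{\|u-u_0\|\le\rho}\Phi<\inf_{\|u-u_0\|=\rho}\Phi .$$

*For $t>\Phi(u_0)$ let $W_t$ be the component of $\{\Phi<t\}$ containing $u_0$, and put*

$$c=\sup\{t:\ W_t\text{ is bounded and }\Phi\ge\Phi(u_0)\text{ on }W_t\}.$$

*Then $\Phi(u_0)<c<\infty$. If $c$ is not a critical value, then for every continuous $\Theta:X\to[0,\infty)$ vanishing outside a bounded set there is $t<c$ such that*

$$\inf_{W_t}(\Phi+\Theta)<t\le\inf_{\partial W_t}(\Phi+\Theta). \tag{2.6}$$

*Proof.* The number $c$ is at least the infimum of $\Phi$ on the sphere. It is at most the maximum of $\Phi$ on a segment joining $u_0$ to a lower point. Connected open sets are path connected, so $W_c=\bigcup_{t<c}W_t$. In particular $\Phi\ge\Phi(u_0)$ on $W_c$.

Suppose that $c$ is not critical and that $W_c\subset\{\|u\|<R\}$. Take $\eta$ as in (2.1) for the radius $R+2$, with $c-2\varepsilon>\Phi(u_0)$. By the definition of $c$, there is a path from $u_0$ in $\{\Phi<c+\varepsilon\}\cap\{\|u\|\le R+2\}$ whose endpoint has either norm $R+2$ or energy below $\Phi(u_0)$. Its image under $\eta(1,\cdot)$ starts at $u_0$ and lies in $\Phi^{c-\varepsilon}$, hence in $W_c$. But the new endpoint has norm at least $R+1$ or energy below $\Phi(u_0)$, a contradiction.

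Thus $W_c$ is unbounded, and some $W_t$ with $t<c$ contains a zero of $\Theta$. Since $\Phi=t$ on $\partial W_t$, (2.6) follows. □

## 3. Applications

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected Lipschitz domain. Let $1<p<\infty$ and $X=W_0^{1,p}(\Omega)$. Put $q=Np/(N-p)$ if $p<N$. If $p\ge N$, let $q$ be any finite number larger than $p$. We consider

$$-\operatorname{div}DG(\nabla u)=f(u)\ \text{ in }\Omega,\qquad u\ge0,\qquad u\in X, \tag{3.1}$$

under the following hypotheses.

**(G)** $G\in C^1(\mathbb R^N)\cap C^2(\mathbb R^N\setminus\{0\})$ is strictly convex, $G(0)=0$, $DG(0)=0$, and for some $\Lambda>0$

$$|\xi|^2|D^2G(\xi)|\le\Lambda(1+|\xi|)^p\quad(\xi\ne0),\qquad D^2G(\xi)\ge\Lambda^{-1}|\xi|^{p-2}I\quad(|\xi|\ge1).$$

**(F)** $f:[0,\infty)\to\mathbb R$ is continuous, $f(0)\ge0$, and $f(s)/s^{q-1}\to0$ as $s\to\infty$.

Condition (G) covers $\Delta_p$, the sums $\Delta_p+\Delta_r$ with $1<r<p$, and uniformly elliptic Finsler $p$-Laplacians. Set $f(s)=f(0)$ for $s<0$, and

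$$F(s)=\int_0^sf,\qquad\Phi(u)=\int_\Omega G(\nabla u)-F(u).$$

Then $\Phi\in C^1(X)$. Testing with the negative part shows that its critical points are exactly the weak solutions of (3.1).

**Theorem 3.1.** *Assume* (G) *and* (F). *If $\Phi$ has a local minimizer $u_0\in X$ which is not a global minimizer, then* (3.1) *has a solution different from $u_0$.*

The main step is an a priori estimate, which we state for smooth data. Until the end of the proof of Proposition 3.2, let $G$ be smooth and convex, with $G(0)=0$, $DG(0)=0$ and

$$\begin{gathered}|DG(\xi)|\le\Lambda(1+|\xi|)^{p-1},\qquad|\xi|^2|D^2G(\xi)|\le\Lambda(1+|\xi|)^p,\\ D^2G(\xi)\ge\Lambda^{-1}|\xi|^{p-2}I\quad\text{for }|\xi|\ge2.\end{gathered}\tag{3.2}$$

Integration along rays shows that

$$G(\xi)\ \text{ and }\ DG(\xi)\cdot\xi-G(\xi)\ \text{ are nonnegative, and at least }C^{-1}|\xi|^p\text{ for }|\xi|\ge3. \tag{3.3}$$

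Let $g\in C^\infty(\mathbb R)$, with $g$ and $g'$ bounded and $g\ge-K$ for some $K>0$. Put $P(s)=\int_0^sg$. Let $0\le u\in X\cap C^\infty(\Omega)$ solve $-\operatorname{div}DG(\nabla u)=g(u)$, and extend $u$ by zero. Write

$$a=|\nabla u|,\qquad A=D^2G(\nabla u),\qquad\mathcal E=\int_\Omega(1+a)^p,\qquad d(x)=\operatorname{dist}(x,\partial\Omega).$$

We assume that

$$\int_\Omega|P(u)|\le C_0\,\mathcal E, \tag{3.4}$$

and that, for some $\kappa\ge0$ and all Lipschitz $\phi$ with compact support in $\Omega$,

$$\int_\Omega A\nabla\phi\cdot\nabla\phi-g'(u)\phi^2\ \ge\ -\kappa\Big(\int_\Omega(g(u)+K)\phi\Big)^2. \tag{3.5}$$

Constants may depend on $N,p,q,\Omega,\Lambda,K,C_0$, but not otherwise on $G$, $g$ or $u$.

**Proposition 3.2.** *There is $\kappa_0>0$ such that, if $\kappa\mathcal E\le\kappa_0$, then for every nonempty compact set $E\subset\Omega$*

$$\mathcal E\le C_E\big(1+\min_Eu\big)^p .$$

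We divide the proof into three lemmas. For a ball $B\subset\Omega$ and $\vartheta\in(0,1/2]$, let $m_B$ be the least $m\ge0$ such that $|B\cap\{u>m\}|\le\vartheta|B|$. Then

$$|B\cap\{u\ge m_B\}|\ge\vartheta|B|. \tag{3.6}$$

**Lemma 3.3.** *There is $\kappa_0>0$ with the following property. For each $\delta>0$ there are $\vartheta$ and $C_\delta$ such that, if $\kappa\mathcal E\le\kappa_0$, then every ball $B$ of radius $r$ with $2B\subset\Omega$ satisfies*

$$\int_B(1+a)^p\le\delta\int_{2B}(1+a)^p+C_\delta\big(r^N+r^{N-p}m_B^p\big).$$

*Proof.* Take $\eta\in C_c^\infty(2B)$ with $0\le\eta\le1$, $\eta=1$ on $B$ and $|\nabla\eta|\le C/r$. Where $a>0$, put $\nu=\nabla u/a$ and $M=(|D^2u|^2-|D^2u\,\nu|^2)^{1/2}$. By the symmetry of $D^2u$,

$$|D^2u-u_{\nu\nu}\,\nu\otimes\nu|^2\le2M^2 .$$

Set

$$\mathcal E_B=\int_{2B}(1+a)^p,\qquad Y=\int_{\{a>2\}}a^{p-2}M^2\eta^4 .$$

*Step 1.* Let $\bar a=\max\{a,2\}$ and $V=\bar a\,DG(\nabla u)$. This field is locally Lipschitz, and $\operatorname{div}V=-\bar a\,g(u)$ almost everywhere on $\{a\le2\}$. On $\{a>2\}$ we have $\nabla a=D^2u\,\nu$, and

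$$-g(u)=u_{\nu\nu}\,A\nu\cdot\nu+O(a^{p-2}M),\qquad\nabla a\cdot DG(\nabla u)=u_{\nu\nu}\,\nu\cdot DG(\nabla u)+O(a^{p-1}M).$$

Eliminating $u_{\nu\nu}$ gives

$$\operatorname{div}V=-(a+\lambda)g(u)+O(a^{p-1}M),\qquad\lambda=\frac{\nu\cdot DG(\nabla u)}{A\nu\cdot\nu}\in[0,Ca].$$

Since $g+K\ge0$, we obtain almost everywhere

$$\bar a\,(g(u)+K)+\operatorname{div}V\le C(1+a)+Ca^{p-1}M\,\mathbf 1_{\{a>2\}} .$$

Let $\gamma:[0,\infty)\to[0,1]$ be $C^1$ and nonincreasing. Multiply by $\gamma(u)\eta^2$, integrate by parts and use the Cauchy–Schwarz inequality. This gives

$$\int\bar a\,(g(u)+K)\gamma(u)\eta^2+\int|\gamma'(u)|\,(V\cdot\nabla u)\,\eta^2\le C\Big(\frac{\mathcal E_B}r+\sqrt{\mathcal E_BY}\Big). \tag{3.7}$$

Both integrands on the left are nonnegative.

*Step 2.* The partial derivatives $u_j$ satisfy $-\operatorname{div}(A\nabla u_j)=g'(u)u_j$. Put $\zeta=\eta^2$, test this equation with $u_j\zeta^2$ and sum over $j$. For $\phi=a\zeta$, the left side of (3.5) then equals

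$$\int a^2A\nabla\zeta\cdot\nabla\zeta-\int S\zeta^2,\qquad S=\sum_jA\nabla u_j\cdot\nabla u_j-A\nabla a\cdot\nabla a .$$

Where $a>0$, complete $\nu$ to an orthonormal basis $e_1,\dots,e_{N-1},\nu$. Then $S=\sum_{i<N}A(D^2u\,e_i)\cdot(D^2u\,e_i)$. On $\{a=0\}$ we have $\nabla a=0$ almost everywhere. Hence $S\ge0$ almost everywhere, and $S\ge\Lambda^{-1}a^{p-2}M^2$ on $\{a>2\}$. Now (3.5), and (3.7) with $\gamma=1$, yield

$$Y\le C\frac{\mathcal E_B}{r^2}+C\kappa\,\mathcal E_B\Big(\frac{\mathcal E_B}{r^2}+Y\Big).$$

If $\kappa_0$ is small, it follows that $Y\le C\mathcal E_B/r^2$. By (3.7) and (3.3),

$$\int_{B\cap\{a>3\}}|\gamma'(u)|\,a^{p+1}\le C\,\mathcal E_B/r. \tag{3.8}$$

*Step 3.* Fix $\beta>0$ with $p_1=p(1+\beta)<q$. Let $\ell=(|B|^{-1}\int_Bu^{p_1})^{1/p_1}$, which we may assume positive. Choose $\gamma(s)=(1+s/\ell)^{-\beta}$, so that $\int_B|\gamma'(u)|^{-p}\le C\ell^pr^N$. By (3.8) and the inequalities of Hölder and Young,

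$$\int_B(1+a)^p\le Cr^N+C\,\mathcal E_B^{\frac p{p+1}}(r^{N-p}\ell^p)^{\frac1{p+1}}\le Cr^N+\frac\delta2\mathcal E_B+C'_\delta\,r^{N-p}\ell^p .$$

The function $(u-m_B)^+$ is nonzero on at most a fraction $\vartheta\le1/2$ of $B$. The Hölder and Sobolev–Poincaré inequalities therefore give

$$\ell\le m_B+C\vartheta^{1/p_1-1/q}\,r^{1-N/p}\,\mathcal E_B^{1/p}.$$

It remains to choose $\vartheta$ small in terms of $\delta$. □

**Lemma 3.4.** *We have* $\displaystyle\limsup_{t\to0^+}\frac1t\int_{\Omega\cap\{d<t\}}(1+a)^p\le C\mathcal E$.

*Proof.* Work in a cylinder in which $\Omega$ is the subgraph $\{x_N<h(x')\}$ of a Lipschitz function. Let $0\le\chi\le1$ be smooth, with compact support in this cylinder. Finitely many sets of the form $Q=\operatorname{int}\{\chi=1\}$ cover $\partial\Omega$.

For small $t>0$ put $w_t(x)=u(x+t\chi(x)e_N)$. This function vanishes outside $\Omega$, so $w_t\in X$. It also vanishes on $\Omega\cap Q\cap\{d<t/C\}$. Let $\mathcal I(v)=\int G(\nabla v)-P(v)$. A change of variables, with (3.2) and (3.4), gives

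$$\mathcal I(w_t)-\mathcal I(u)\le Ct\,\mathcal E .$$

Testing the equation with $w_t-u$, we can write the left side as

$$\int\big[G(\nabla w_t)-G(\nabla u)-DG(\nabla u)\cdot\nabla(w_t-u)\big]-\int\big[P(w_t)-P(u)-g(u)(w_t-u)\big].$$

Since $g$ and $g'$ are bounded and $\|w_t-u\|_{L^p}=O(t)$, the second integral is $O(t^{\min\{p,2\}})=o(t)$ for fixed $g$ and $u$. The first integrand is nonnegative by convexity. Where $w_t$ vanishes it is at least $C^{-1}a^p-C$, by (3.3). As $|\Omega\cap\{d<t\}|\le Ct$ and $\mathcal E\ge|\Omega|$, the lemma follows. □

Choose $t_j\to0$ such that the measures $t_j^{-1}(1+a)^p\mathbf 1_{\Omega\cap\{d<t_j\}}\,dx$ converge weakly to a measure $\sigma$. Lemma 3.4 gives $\sigma(\mathbb R^N)\le C\mathcal E$.

**Lemma 3.5.** *If $x\in\Omega$, $r=d(x)/4$ and $B=B(x,r)$, then*

$$r^{N-p}m_B^p\le C_\vartheta\big(r^N+r\,\sigma(\overline{16B})\big).$$

*Proof.* Put $\sigma_B=\sigma(\overline{16B})$ and $s=r+r(r^{1-N}\sigma_B)^{1/p}$. Take $\eta\in C_c^\infty(16B)$ with $0\le\eta\le1$, $\eta=1$ on $8B$ and $|\nabla\eta|\le C/r$. Let $\chi_j=\min\{d/t_j,1\}$ on $\Omega$.

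Test the equation with $\eta^p(u+s)^{1-p}\chi_j\in X$. Using $g\ge-K$, (3.2), (3.3), Young's inequality and $s\ge r$, we get

$$\int_\Omega\frac{a^p}{(u+s)^p}\,\eta^p\chi_j\le Cr^{N-p}+\frac{Cs^{1-p}}{t_j}\int_{\Omega\cap16B\cap\{d<t_j\}}(1+a)^{p-1}.$$

The last domain of integration has measure at most $Ct_jr^{N-1}$. Apply Hölder's inequality and let $j\to\infty$. By the choice of $s$,

$$\int_{8B}|\nabla\log(1+u/s)|^p\le Cr^{N-p}+Cs^{1-p}r^{\frac{N-1}p}\sigma_B^{\frac{p-1}p}\le Cr^{N-p}.$$

The function $\log(1+u/s)$ vanishes on $8B\setminus\Omega$, a set of measure at least $r^N/C$. Poincaré's inequality gives $\int_{8B}\log^p(1+u/s)\le Cr^N$. By (3.6), $\vartheta\log^p(1+m_B/s)\le C$. Thus $m_B\le C_\vartheta s$, which is the assertion. □

*Proof of Proposition 3.2.* By Vitali's lemma, cover $\Omega$ by balls $B_i=B(x_i,r_i)$ with $r_i=d(x_i)/4$, such that the balls $\frac15B_i$ are disjoint. The balls $2B_i$ have bounded overlap. So do the balls $\overline{16B_i}$ whose radii $r_i$ belong to one dyadic interval.

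Fix $\delta$ small in terms of $N$; this fixes $\vartheta$. Summing Lemma 3.3 over $i$ gives

$$\mathcal E\le C+C\sum_ir_i^{N-p}m_{B_i}^p .$$

By Lemma 3.5 and summation over dyadic intervals, the balls with $r_i\le r_0$ contribute at most $C+Cr_0\mathcal E$. Fix $r_0$ so small that the last term can be absorbed.

The remaining balls are bounded in number and lie in the compact set $E'=\{x\in\Omega:d(x)\ge r_0\}$. Since $-\operatorname{div}DG(\nabla u)\ge-K$, the weak Harnack inequality [23, Theorem 1.2] and a chain of balls give, for some exponent $\gamma_0>0$,

$$\Big(\int_{E'}u^{\gamma_0}\Big)^{1/\gamma_0}\le C_E\big(1+\min_Eu\big).$$

By (3.6), $m_{B_i}\le C_E(1+\min_Eu)$ for these balls. This proves the proposition. □

We return to general data satisfying (G) and (F). After enlarging $\Lambda$, (3.2) and (3.3) still hold for $\xi\neq0$. The next lemma collects two standard facts.

**Lemma 3.6.** *Assume* (G) *and* (F).

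(1) *If $u_n\rightharpoonup u$ in $X$ and $\operatorname{div}DG(\nabla u_n)$ converges in $X^*$, then $u_n\to u$ in $X$. Moreover $\Phi$ satisfies* (B).

(2) *Let $e\in X$, and let $\bar u\in W^{1,p}(\Omega)$ be a weak supersolution of the equation in* (3.1) *with $0\le e\le\bar u$. Then* (3.1) *has a solution $w\le\bar u$ with $\Phi(w)\le\Phi(e)$.*

*Proof.* (1) The nonnegative functions $h_n=(DG(\nabla u_n)-DG(\nabla u))\cdot\nabla(u_n-u)$ tend to $0$ in $L^1$. By strict convexity, $\nabla u_n\to\nabla u$ in measure. Since $|\nabla u_n|^p\le C(h_n+1+|\nabla u|^p)$, the convergence holds in $L^p$. By (F) the map $u\mapsto f(u)$ is compact from $X$ to $X^*$, and (B) follows.

(2) Replace $f(s)$ by $f(\min\{s,\bar u(x)\})$. The new functional is coercive and weakly lower semicontinuous, so it has a minimizer $w$. Testing with the negative part of $w$ and with $(w-\bar u)^+$ gives $0\le w\le\bar u$. The two functionals agree on this order interval, which contains $e$. □

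*Proof of Theorem 3.1.* Suppose that $u_0$ is the only critical point. Since $\Phi(v^+)\le\Phi(v)$, by density there is $0\le e\in C_c^\infty(\Omega)$, $e\not\equiv0$, with $\Phi(e)<\Phi(u_0)$.

If $f(s_0)\le0$ for some $s_0\ge\max e$, then the constant $s_0$ is a supersolution, and Lemma 3.6(2) gives a second solution. Hence $f\ge-K$ for some $K>0$.

Choose $\rho>0$ such that $\Phi\ge\Phi(u_0)$ on the closed ball of radius $2\rho$ about $u_0$. The infimum of $\Phi$ on the sphere of radius $\rho$ exceeds $\Phi(u_0)$. Otherwise Ekeland's principle and (B) would give a critical point on that sphere. So Theorem 2.4 applies, and its level $c$ is not critical.

*Step 1: regularization.* Mollify $G$ at scale $\varepsilon\le1$, add $\varepsilon(1+|\xi|^2)^{p/2}$, and subtract the first-order Taylor polynomial at $0$. The result $G_\varepsilon$ satisfies (3.2) with $\Lambda$ independent of $\varepsilon$. For the Hessian bound on $|\xi|\le2\varepsilon$, note that $|D^2G_\varepsilon|\le C/\varepsilon$ there. For each fixed $\varepsilon$, the eigenvalues of $D^2G_\varepsilon(\xi)$ are comparable to $(1+|\xi|)^{p-2}$.

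The function $f(\min\{s,1/\varepsilon\})$ is bounded and uniformly continuous. Mollify it with uniform error at most $\varepsilon$, and add $\varepsilon$. The result $f_\varepsilon$ is smooth, with $f_\varepsilon$ and $f'_\varepsilon$ bounded. It satisfies $f_\varepsilon\ge-K$ on $\mathbb R$ and $f_\varepsilon\ge0$ on $(-\infty,0]$. Moreover

$$\sup_\xi\frac{|DG_\varepsilon(\xi)-DG(\xi)|}{(1+|\xi|)^{p-1}}\to0,\qquad\sup_s\frac{|f_\varepsilon(s)-f(s)|}{(1+|s|)^{q-1}}\to0 .$$

Let $F_\varepsilon$ and $\Phi_\varepsilon$ be the corresponding primitive and functional. Then $\Phi_\varepsilon\to\Phi$ and $\Phi_\varepsilon'\to\Phi'$ uniformly on bounded sets.

*Step 2: an outward perturbation.* Put $D=c-\Phi(u_0)+1$, and let $T\ge6D$ be a large number to be fixed later. Define

$$\psi(s)=D\big((2-s/T)^+\big)^3,\qquad J(v)=\int_\Omega G(\nabla v)+Kv,$$

and define $J_\varepsilon$ in the same way from $G_\varepsilon$. Since $J$ is coercive, $\Theta=\psi\circ J$ vanishes outside a bounded set. Take $t<c$ as in (2.6), and let $\Psi_\varepsilon=\Phi_\varepsilon+\psi\circ J_\varepsilon$. The set $W_t$ is bounded, so for small $\varepsilon$

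$$\inf_{W_t}\Psi_\varepsilon<\min\Big\{t,\ \inf_{\partial W_t}\Psi_\varepsilon\Big\},\qquad\Phi_\varepsilon\ge\Phi(u_0)-1\ \text{ on }\overline{W_t}. \tag{3.9}$$

At points of $\overline{W_t}$ where $\Psi_\varepsilon<t$ we have $\psi(J_\varepsilon)<D$. Hence at such points $J_\varepsilon>T$ and $0\le-\psi'(J_\varepsilon)\le3D/T\le1/2$.

Ekeland's principle on $\overline{W_t}$ gives a minimizing sequence in $W_t$ along which $\Psi_\varepsilon'\to0$. By the last bound and Lemma 3.6(1), applied to $G_\varepsilon$, a subsequence converges. By (3.9) its limit $u=u_\varepsilon$ lies in $W_t$, so it is a local minimizer of $\Psi_\varepsilon$.

Put $\tau=-\psi'(J_\varepsilon(u))\in[0,1/2]$. The Euler equation is

$$-\operatorname{div}DG_\varepsilon(\nabla u)=g(u),\qquad g=\frac{f_\varepsilon+\tau K}{1-\tau}=f_\varepsilon+\frac{\tau(f_\varepsilon+K)}{1-\tau}\ \ge f_\varepsilon. \tag{3.10}$$

So $u$ is an exact supersolution of the regularized problem. This is where the outward sign $\psi'\le0$ is used. Since $g\ge0$ on $(-\infty,0]$, we have $u\ge0$. Interior regularity for nondegenerate quasilinear equations [14, Chapter 4] and Schauder estimates give $u\in C^\infty(\Omega)$.

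*Step 3: the supersolution lies above $e$.* In this step all constants are independent of $T$ and $\varepsilon$. By (3.9), $\int F_\varepsilon(u)\le C\mathcal E$. Together with $F_\varepsilon(u)\ge-Ku$, this gives (3.4).

We have $J'_\varepsilon(u)\phi=\int(g(u)+K)\phi$. The nonnegativity of the second variation of $\Psi_\varepsilon$ at $u$ is therefore exactly (3.5), with

$$\kappa=\frac{\psi''(J_\varepsilon(u))}{1-\tau}\le\frac{12D}{T^2}.$$

If $J_\varepsilon(u)\ge2T$, then $\kappa=0$. Otherwise $\mathcal E\le CT$. In both cases $\kappa\mathcal E\le C/T$. For large $T$, Proposition 3.2 with $E=\operatorname{supp}e$ gives

$$T<J_\varepsilon(u)\le C\mathcal E\le C\big(1+\min_Eu\big)^p .$$

Fix $T$ so large that this forces $\min_Eu\ge\max e$. Then $u_\varepsilon\ge e$ for all small $\varepsilon$.

*Step 4: conclusion.* By (3.10) and Lemma 3.6(2), $\Phi_\varepsilon$ has a critical point $w_\varepsilon$ with $0\le w_\varepsilon\le u_\varepsilon$ and $\Phi_\varepsilon(w_\varepsilon)\le\Phi_\varepsilon(e)$. Hence

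$$\int_\Omega G_\varepsilon(\nabla w_\varepsilon)\le\Phi_\varepsilon(e)+C\int_\Omega(1+u_\varepsilon^q).$$

The right side is bounded, because $u_\varepsilon$ belongs to the fixed bounded set $W_t$. So $(w_\varepsilon)$ is bounded in $X$, and $\Phi'(w_\varepsilon)\to0$. By (B), a subsequence converges to a critical point $w$ with $\Phi(w)\le\Phi(e)<\Phi(u_0)$. This contradicts the uniqueness of $u_0$. □

We finish with two consequences for the $p$-Laplacian. Let $\lambda_1(\Omega)$ be its first Dirichlet eigenvalue.

**Corollary 3.7.** *Let $\Omega$ be a bounded connected Lipschitz domain. Let $f$ satisfy* (F), *$f(0)=0$ and*

$$\limsup_{s\to0^+}\frac{pF(s)}{s^p}<\lambda_1(\Omega)<\liminf_{s\to\infty}\frac{pF(s)}{s^p}.$$

*Then $-\Delta_pu=f(u)$ has a nontrivial nonnegative solution in $W^{1,p}_0(\Omega)$. If moreover $f(s)\ge-Cs^{p-1}$ for all $s\ge0$, this solution is positive.*

*Proof.* For $s\ge0$ we have $F(s)\le\lambda s^p/p+Cs^q$ with some $\lambda<\lambda_1(\Omega)$, so $0$ is a local minimizer. Large multiples of the positive first eigenfunction have negative energy. Apply Theorem 3.1. Positivity follows from the weak Harnack inequality [23]. □

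Because corners are allowed, reflection also gives sign-changing solutions in symmetric domains.

**Corollary 3.8.** *Let $\Omega$ be a ball or a spherical shell centred at the origin. Let $f:\mathbb R\to\mathbb R$ be odd and satisfy* (F) *on $[0,\infty)$, with*

$$\limsup_{s\to0^+}F(s)/s^p<\infty,\qquad\lim_{s\to\infty}F(s)/s^p=\infty .$$

*Then $-\Delta_pu=f(u)$ has infinitely many sign-changing solutions in $W_0^{1,p}(\Omega)$.*

*Proof.* The sectors $\Omega_j=\{x\in\Omega:0<\arg(x_1+ix_2)<\pi/j\}$ are Lipschitz domains, and $\lambda_1(\Omega_j)\to\infty$. For large $j$, Corollary 3.7 gives a nontrivial solution on $\Omega_j$. Extend it by odd reflections to $u_j\in W_0^{1,p}(\Omega)$.

For $\phi\in C_c^\infty(\Omega)$, the alternating sum of its $2j$ images under the reflection group vanishes on $\partial\Omega_j$. Using this sum as a test function shows that $u_j$ solves the equation in $\Omega$. Finally $\int|\nabla u_j|^p\ge\lambda_1(\Omega_j)\int|u_j|^p$, so infinitely many of the $u_j$ are distinct. □
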